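\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assA}{A\hspace{-3pt}}
\newtheorem{assG}{G\hspace{-3pt}}
\newtheorem{assR}{R\hspace{-3pt}}
\newtheorem{assMD}{MD\hspace{-3pt}}
\newtheorem{assMA}{MA\hspace{-3pt}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ret}{Ret}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\ent}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

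\title{Minimax Efficiency and Rigidity of\\ Riemannian Stochastic Approximation Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the Riemannian stochastic approximation (SA) scheme is the best possible method for finding a stationary point of a geodesically convex function. We consider non-flat symmetric spaces of non-positive curvature and universal covers of closed negatively curved manifolds. First, we show that the minimax mean squared gradient norm after $n$ noisy evaluations is asymptotic to $(2\sigma^2\ent D/n)^{2/3}$. Here $\sigma^2$ is the noise variance per direction, $D$ bounds the initial gap and $\ent$ is the volume entropy of the manifold. Second, on symmetric spaces of any rank the plain SA scheme attains this risk, including the constant. The same risk is attained with second-order retractions and with controlled Markovian noise. Third, we prove a converse: on the universal cover of a closed negatively curved manifold, some stepsize sequence makes the scheme efficient only if the space is symmetric. We apply the results to positive definite matrices and robust barycenters.
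\end{abstract}

\section{Introduction}

We study the following problem on a Hadamard manifold $\Theta$:
\begin{equation}\label{eq:root}
\text{find }\theta\in\Theta\text{ such that }h(\theta)=0_\theta,\qquad\text{where }h=-\grad f .
\end{equation}
The function $f\ge0$ is smooth and geodesically convex (g-convex), and $h$ is observed only with noise. The standard method is the Riemannian version of the Robbins--Monro algorithm \cite{RM,Bon},
\begin{equation}\label{eq:sa}
\theta_{k+1}=\Exp_{\theta_k}(\eta_{k+1}Y_{k+1}),
\end{equation}
where $Y_{k+1}$ is a noisy evaluation of $h(\theta_k)$ and $(\eta_k)$ are stepsizes. Our aim is to find the smallest error that any method can guarantee, and to decide on which manifolds \eqref{eq:sa} achieves it.

Durmus, Jim\'enez, Moulines, Said and Wai \cite{DJMSW} gave a global analysis of \eqref{eq:sa} which allows bias, retractions and controlled Markovian noise. Up to the bias, they bound $\E\|h\|^2$ at a random iterate by $O(\log n/\sqrt n)$. Their bound needs neither convexity nor bounded iterates, and the starting point enters only through the value of a Lyapunov function. They do not address optimality. Zhang and Sra \cite{ZS} bound function values on bounded domains, and \cite{TFBJ} gives local results near a non-degenerate minimizer. In Euclidean spaces the minimax rate for $\E\|h\|^2$ is $n^{-1/2}$ for non-convex functions in high dimension \cite{Arj}. For convex functions it is $n^{-1}$ up to logarithms \cite{AZ,Fos}.

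Hamilton and Moitra \cite{HM} showed that exponential volume growth obstructs fast optimization. Their lower bound was developed in \cite{CB}, and tight bounds for Lipschitz functions on hyperbolic space were obtained recently \cite{Cri,Wu}. These works concern the approximation of a minimizer in a given ball, and they determine orders of magnitude. To our knowledge, neither the minimax rate for \eqref{eq:root} in negative curvature nor any exact optimality property of \eqref{eq:sa} over such a class was known.

We prove the following.
\begin{itemize}
\item The minimax risk is asymptotic to $(2\sigma^2\ent D/n)^{2/3}$ on every non-flat symmetric Hadamard manifold and on the universal cover of every closed negatively curved manifold (Theorem~\ref{th:minimax}). The manifold enters only through its volume entropy $\ent$, and the smoothness constant does not enter.
\item On symmetric spaces, \eqref{eq:sa} attains this risk with stepsizes of order $n^{-1/3}$ followed by a short decay (Theorem~\ref{th:efficient}). Second-order retractions and controlled Markovian noise leave the leading term unchanged (Theorems~\ref{th:ret} and \ref{th:markov}).
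\item On a negatively curved cover which is not symmetric, \eqref{eq:sa} misses the minimax risk for every stepsize sequence (Theorem~\ref{th:rigid}). Efficiency of the Robbins--Monro algorithm therefore characterizes the symmetric spaces among these manifolds (Corollary~\ref{cor:iff}).
\end{itemize}

Several ideas in the proofs come from earlier work. Schalkwijk and Kailath \cite{SK} showed that a scalar Robbins--Monro recursion achieves the capacity of the Gaussian channel with feedback, and Theorem~\ref{th:efficient} is a geometric analogue. The use of the Moreau envelope as a Lyapunov function is from \cite{DD}, and envelopes with decreasing parameter appear in \cite{GS,CR}. Our procedure for non-symmetric spaces is a form of probabilistic bisection \cite{Hor,EKS}. The converse compares a process with its time reversal, as in \cite{Cro}, and rests on the classification of compact asymptotically harmonic manifolds \cite{FL,BFL,BCG}. Ledrappier \cite{Led} characterized those manifolds through Brownian motion.

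\paragraph{Notations}
The Riemannian distance is $\rho$, the closed ball of radius $r$ about $x$ is $\ball(x,r)$, the Levi-Civita connection is $\nabla$, and $\Delta=\dv\grad$. Base points are omitted from inner products and norms. For a random scalar or tangent vector $\xi$, we write $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$. Unless stated otherwise, limits are taken as $n\to\infty$ with $\Theta$ fixed, and are uniform over the problems considered.

\section{Efficiency of Geodesic SA Schemes}\label{sec:geo}

The first assumption is in force throughout.

\begin{assA}\label{A1}
$\Theta$ is complete, simply connected and of dimension $d\ge2$, with sectional curvature in $[-\kappa^2,0]$.
\end{assA}

We obtain exact results in two settings.

\begin{assA}[Symmetric setting]\label{A2}
$\Theta$ is a symmetric space and is not flat.
\end{assA}

\begin{assA}[Negatively curved setting]\label{A3}
$\Theta$ is the universal cover of a smooth closed manifold with sectional curvature at most $-\kappa_0^2<0$.
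\end{assA}

Condition A\ref{A2} covers hyperbolic spaces, positive definite matrices, Siegel spaces and their products. In both settings the \emph{volume entropy}
\[
\ent=\lim_{r\to\infty}r^{-1}\log\vol\ball(x,r)
\]
exists uniformly in $x$ and is positive. Under A\ref{A3} it is the topological entropy of the geodesic flow of the closed manifold \cite{Man}.

Fix $L,h_\infty,D>0$. Let $\mathcal C$ be the set of pairs $(f,\theta_0)$ such that $f:\Theta\to[0,\infty)$ is g-convex and continuously differentiable, $h=-\grad f$ is $L$-Lipschitz with respect to parallel transport along geodesics, $\|h\|\le h_\infty$, and $f(\theta_0)\le D$. The function $f$ need not attain its infimum.

A \emph{procedure} knows $\Theta$, $\theta_0$ and the constants. It chooses points $x_0,\dots,x_{n-1}$ anywhere in $\Theta$, observes $Y_{k+1}\in\T_{x_k}\Theta$ after choosing $x_k$, and returns a point $\hat\theta$. Each choice is a measurable function of earlier observations and an independent random seed. We write $\F_k$ for the past up to the choice of $x_k$.

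\begin{assG}[Gaussian setting]\label{G1}
Given $\F_k$, the vector $Y_{k+1}$ is Gaussian with mean $h(x_k)$ and covariance $\sigma^2\,\mathrm{Id}$, where $\sigma>0$.
\end{assG}

Under G\ref{G1}, define
\[
\mathcal R_n=\inf_{\text{procedures}}\ \sup_{(f,\theta_0)\in\mathcal C}\E\|h(\hat\theta)\|^2,
\qquad
\eps_n=\Big(\frac{2\sigma^2\ent D}{n}\Big)^{1/3}.
\]
A sequence of procedures is \emph{efficient} if its worst-case risk is $(1+o(1))\mathcal R_n$.

\begin{theorem}\label{th:minimax}
Assume G\ref{G1} and either A\ref{A2} or A\ref{A3}. Then $\mathcal R_n=(1+o(1))\,\eps_n^2$.
\end{theorem}

The upper bound follows from Theorem~\ref{th:efficient} under A\ref{A2}, and is proved in Appendix~\ref{app:neg} under A\ref{A3}. The lower bound explains the formula, so we prove it here. The hard instances are Huber-type functions, like those of the barycenter problem in \cite{DJMSW}. Fix a smooth even $\varphi$ with $\varphi(0)=0$, $0\le\varphi''\le2$ and $\varphi'=1$ on $[1,\infty)$. Set
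\begin{equation}\label{eq:huber}
F_z=\varphi(\rho(\cdot,z)),\qquad u_z=-\grad F_z .
\end{equation}
Hessian comparison gives $0\preceq\Hess F_z\preceq(2+\kappa)\,\mathrm{Id}$. Moreover $\|u_z\|\le1$, and outside $\ball(z,1)$ the field $u_z$ is the unit vector pointing to $z$. Hence $(\eps F_z,\theta_0)\in\mathcal C$ whenever $\eps$ is small and $\rho(\theta_0,z)\le D/\eps$. We will repeatedly use the identity
\begin{equation}\label{eq:cap}
\frac{n\eps^2}{2\sigma^2}=q^3\,\ent R\qquad\text{for }\eps=q\eps_n,\quad R=D/\eps .
\end{equation}

\begin{proof}[Proof of the lower bound]
Fix $q\in(0,1)$ and take $\eps,R$ as in \eqref{eq:cap}. Let $\PP_z$ be the law of the experiment for $f=\eps F_z$, and $\PP^0$ its law for $f=0$. Under $\PP_z$, we have $\log(d\PP_z/d\PP^0)\le n\eps^2/(2\sigma^2)+M$, where
\[
M=\sigma^{-2}\sum_{k<n}\ip{h(x_k)}{Y_{k+1}-h(x_k)},\qquad \E M^2\le n\eps^2/\sigma^2=O(R).
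\]
By Chebyshev's inequality,
\[
\PP_z(\rho(\hat\theta,z)\le1)\le e^{q^3\ent R+R^{2/3}}\,\PP^0(\rho(\hat\theta,z)\le1)+O(R^{-1/3}).
\]
Average over $z$ uniform in $\ball(\theta_0,R)$. The average of the $\PP^0$-probability is at most $\sup_x\vol\ball(x,1)/\vol\ball(\theta_0,R)=e^{-\ent R+o(R)}$. So for some $z$ we have $\|h(\hat\theta)\|=\eps$ with probability $1-o(1)$. Let $q\uparrow1$.
\end{proof}

The same argument applies to the hyperbolic plane of curvature $-\kappa^2$ with $\kappa=L/(3\eps)$, the functions $\eps\varphi(\kappa\rho(\cdot,z))/\kappa$ and $\eps^4=\sigma^2LD/(2n)$. It shows that the exponent $1/2$ in \cite{DJMSW} is optimal among bounds which do not involve curvature, even for g-convex functions in dimension two.

We turn to the recursion \eqref{eq:sa}. A \emph{geodesic scheme} is a procedure which queries $x_k=\theta_k$ and returns one of $\theta_0,\dots,\theta_n$, selected by any rule. Its stepsizes $\eta_1,\dots,\eta_n\ge0$ are fixed or drawn at random before the run. Their law may depend on $n$, $\Theta$ and the constants, but not on $(f,\theta_0)$.

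Our scheme has one long stage and seven short ones. For $j=1,\dots,7$ put
\begin{equation}\label{eq:steps}
\eta^{(0)}=\frac{\eps_n}{\sigma^2\ent},\qquad \eta^{(j)}=\eps_n^{1+j/5},\qquad N_j=\lceil\eps_n^{-14/5}\rceil,\qquad N_0=n-7N_1 .
\end{equation}
Draw independent $I_j$ uniformly from $\{0,\dots,N_j-1\}$. For $j=0,\dots,7$ in turn, make $I_j$ steps of size $\eta^{(j)}$. Return the last iterate.

\begin{theorem}\label{th:efficient}
Assume A\ref{A2} and G\ref{G1}. The geodesic scheme with stepsizes \eqref{eq:steps} satisfies $\sup_{\mathcal C}\E\|h(\hat\theta)\|^2\le(1+o(1))\eps_n^2$. In particular it is efficient.
\end{theorem}
\begin{proof}
This is the case $\Ret=\Exp$, $b_\infty=0$ of Theorem~\ref{th:ret}.
\end{proof}

To see where $\eta^{(0)}$ comes from, take $f=\eps F_z$ on hyperbolic space. One step moves the iterate towards $z$ by $\eta\eps$ on average, while the noise pushes it away by about $\eta^2\sigma^2\ent/2$. The best net speed is $\eps^2/(2\sigma^2\ent)$, which is the largest speed allowed by \eqref{eq:cap}.

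Without symmetry this matching fails, whatever the stepsizes.

\begin{theorem}\label{th:rigid}
Assume A\ref{A3} and G\ref{G1}, and suppose that $\Theta$ is not a symmetric space. There are $c>0$ and $\delta_n\to0$ with the following property. For every geodesic scheme with $n$ steps there is $(f,\theta_0)\in\mathcal C$ such that, with probability at least $1-\delta_n$,
\[
\|h(x)\|\ge(1+c)\,\eps_n\qquad\text{for every $x$ within distance $cn^{1/3}$ of }\{\theta_0,\dots,\theta_n\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

Thus neither choosing the best iterate nor averaging nearby iterates restores efficiency. Informally, an efficient scheme must keep in its current iterate nearly all the information it has received about $z$. By It\^o's formula, the log-likelihood of a path contains the integral along the path of the mean curvature of the spheres centered at $z$. If this curvature varies, part of the information lies in the shape of the path and is lost.

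Theorems~\ref{th:minimax}--\ref{th:rigid} together give the characterization.

\begin{corollary}\label{cor:iff}
Assume A\ref{A3} and G\ref{G1}. An efficient sequence of geodesic schemes exists if and only if $\Theta$ is a symmetric space.
\end{corollary}

These statements concern the worst case over $\mathcal C$, so the hard function depends on $n$. Theorem~\ref{th:rigid} does not cover stepsizes which depend on the observations.

\section{Efficiency of Retraction SA Schemes}\label{sec:ret}

We now extend Theorem~\ref{th:efficient} to the retractions and noise models considered in \cite{DJMSW}. The recursion is
\begin{equation}\label{eq:ret}
\theta_{k+1}=\Ret_{\theta_k}(\eta_{k+1}Y_{k+1}).
\end{equation}

\begin{assR}\label{R1}
There is $\mathscr L\ge0$ such that $\rho(\Ret_\theta u,\Exp_\theta u)\le\mathscr L\|u\|^3$ for all $(\theta,u)\in\T\Theta$.
\end{assR}

The second-order retractions of \cite{DJMSW} satisfy $\|\Exp_\theta^{-1}\Ret_\theta u-u\|\le C\|u\|^3$. This implies R\ref{R1}, by Rauch's theorem for $\|u\|\le1$ and by the triangle inequality otherwise.

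\paragraph{Martingale setting}
Write $Y_{k+1}=h(x_k)+b_k+e_{k+1}$, where $b_k=\E[Y_{k+1}|\F_k]-h(x_k)$.

\begin{assMD}\label{MD1}
There are $b_\infty\le1$ and $\mathrm m<\infty$ such that, for every way of choosing the queries and every unit vector $u\in\T_{x_k}\Theta$,
\[
\|b_k\|\le b_\infty,\qquad\E[\ip{e_{k+1}}{u}^2|\F_k]\le\sigma^2,\qquad\E[\|e_{k+1}\|^6|\F_k]\le\mathrm m .
\]
\end{assMD}

\begin{theorem}\label{th:ret}
Assume A\ref{A2}, R\ref{R1} and MD\ref{MD1}. The scheme \eqref{eq:ret} with stepsizes \eqref{eq:steps} satisfies
\[
\sup_{\mathcal C}\|h(\hat\theta)\|_2\le(1+o(1))(\eps_n+8b_\infty).
\]
Here $b_\infty$ may depend on $n$. So may $L,h_\infty,\mathrm m,D$ and $\sigma$, provided that they and $1/D$, $1/\sigma$ are at most $n^{o(1)}$. Under A\ref{A1} in place of A\ref{A2}, with fixed constants and $\ent$ replaced by $1$, the left-hand side is $O(n^{-1/3}+b_\infty)$.
\end{theorem}
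\begin{proof}
See Appendix~\ref{app:ret}.
\end{proof}

\paragraph{Markovian setting}
Here the observations come from a chain controlled by the query point.

\begin{assMA}\label{MA1}
$Y_{k+1}=H_{x_k}(X_{k+1})$, where $X_{k+1}$ has conditional law $P_{x_k}(X_k,\cdot)$. Each kernel $P_\theta$ has an invariant law $\pi_\theta$ with $\pi_\theta(H_\theta)=h(\theta)$. There are $C_P<\infty$ and $\varrho<1$ such that, for all $\theta$, $x$ and $k$,
\[
\|P_\theta^k(x,\cdot)-\pi_\theta\|_{\mathrm{TV}}\le C_P\varrho^k,\qquad \int\|H_\theta(y)\|^6P_\theta(x,dy)\le C_P .
\]
For each unit $u\in\T_\theta\Theta$, the asymptotic variance of $\ip{H_\theta}{u}$ under $P_\theta$ is at most $\sigma^2$.
\end{assMA}

No continuity of $P_\theta$ or $H_\theta$ in $\theta$ is required, because we update the iterate once per block. Let $t=\lceil\log^2n\rceil$ and $m=t^2$. In each block, query the current iterate $t+m$ times and let $Y'$ be the sum of the last $m$ observations divided by $\sqrt m$. Run \eqref{eq:ret} on the vectors $Y'$, computing \eqref{eq:steps} from
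\[
n'=\lfloor n/(t+m)\rfloor,\qquad D'=\sqrt m\,D,\qquad\sigma'^2=\sigma^2+1/t .
\]

\begin{theorem}\label{th:markov}
Assume A\ref{A2}, R\ref{R1} and MA\ref{MA1}. The block scheme uses at most $n$ observations and satisfies $\sup_{\mathcal C}\E\|h(\hat\theta)\|^2\le(1+o(1))\eps_n^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

The model G\ref{G1} is a special case of MA\ref{MA1} when $C_P$ is large enough. The bound is then minimax over the Markovian class as well.

\section{Applications}

\subsection{Positive Definite Matrices}
Let $\Theta$ be the cone of $p\times p$ real positive definite matrices, $p\ge2$, with $\|U\|^2=\Tr(\Sigma^{-1}U\Sigma^{-1}U)$ at $\Sigma$. If $X\in\T_{\mathrm I}\Theta$ has eigenvalues $x_1\ge\dots\ge x_p$, the non-zero eigenvalues of the operator $J_X^{1/2}$ of Appendix~\ref{app:onestep} are the non-zero numbers $(x_i-x_j)/2$, $i<j$. Formula \eqref{eq:entropy} gives $\ent^2=p(p^2-1)/12$, and so
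\[
\mathcal R_n=(1+o(1))\Big(\frac{p(p^2-1)\,\sigma^4D^2}{3n^2}\Big)^{1/3}.
\]
The retraction $\Ret_\Sigma U=\Sigma+U+\frac12U\Sigma^{-1}U$ is invariant under congruence. It satisfies R\ref{R1} with $\mathscr L=1/3$, because $|\log(1+t+t^2/2)-t|\le|t|^3/3$ for all real $t$. The minimax risk is therefore attained without computing matrix exponentials.

\subsection{Robust Barycenters}
For a law $\pi$ on $\Theta$ with a finite first moment and for $\delta>0$, let
\[
f(\theta)=\delta^2\int\big\{(1+\rho^2(\theta,x)/\delta^2)^{1/2}-1\big\}\,\pi(dx).
\]
It is shown in \cite{DJMSW} that $f$ is g-convex with $L=1+\delta\kappa$, and that the update $H_\theta(x)=\Exp_\theta^{-1}(x)/(1+\rho^2(\theta,x)/\delta^2)^{1/2}$ has norm at most $\delta$. For independent data, Theorem~\ref{th:ret} applies with $\sigma=\delta$. Changing only the stepsizes thus improves the guarantee of \cite{DJMSW} from $O(\log n/\sqrt n)$ to $O(n^{-2/3})$, uniformly over all $\pi$ with $f(\theta_0)\le D$. Under A\ref{A2}, Theorem~\ref{th:markov} gives the same rate for uniformly ergodic data. Our lower bound does not apply to this particular problem, whose noise does not satisfy G\ref{G1}.

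\appendix

\section{Technical Lemmas}\label{app:tech}

In this appendix we assume A\ref{A1}, R\ref{R1} and MD\ref{MD1}, and the parameters may vary with $n$ as in Theorem~\ref{th:ret}. Constants $C$ depend only on $\Theta$ and $\mathscr L$. Constants $K$ may also depend polynomially on $L,h_\infty,\mathrm m,D,\sigma$ and $1/\sigma$. Both may change from line to line. Thus $K\le n^{o(1)}$, while $\eps_n=n^{-1/3+o(1)}$.

\subsection{One step of the scheme}\label{app:onestep}

Let $Q_z=\rho^2(\cdot,z)/2$. Recall that $\grad Q_z(\theta)=-\Exp_\theta^{-1}z$ and $0\preceq\Hess Q_z(\theta)\preceq(1+\kappa\rho(\theta,z))\,\mathrm{Id}$.

\begin{lemma}\label{lem:sym}
Assume A\ref{A2}. Let $X=\Exp_\theta^{-1}z$ and $r=\|X\|$. Then $\Delta Q_z(\theta)\le d+\ent r$, and for all $u\in\T_\theta\Theta$,
\[
Q_z(\Exp_\theta u)\le Q_z(\theta)-\ip uX+\tfrac12\Hess Q_z(\theta)[u,u]+C(1+r)\|u\|^3 .
\]
\end{lemma}
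\begin{proof}
Let $J_X=-\mathrm{Riem}(\cdot,X)X\succeq0$. The curvature tensor is parallel, so the Jacobi equation has constant coefficients in a parallel frame. Solving it gives
\[
\Hess Q_z(\theta)=\phi(J_X^{1/2}),\qquad\phi(t)=t\coth t,
\]
and shows that $\Exp_\theta$ has Jacobian $\det(\sinh J_X^{1/2}/J_X^{1/2})$ at $X$. Integrating this Jacobian over balls yields
\begin{equation}\label{eq:entropy}
\ent=\max_{\|X\|=1}\Tr J_X^{1/2}.
\end{equation}
The first claim follows because $\phi(t)\le1+t$ for $t\ge0$.

Next, $X\mapsto\phi(J_X^{1/2})$ is globally Lipschitz on $\T_\theta\Theta$. On the Euclidean factor of $\Theta$ this operator is the identity. On the factor of non-compact type, with Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$, we have $J_X=(\ad X)^2|_{\mathfrak p}$, and $\ad X$ is symmetric for the Cartan inner product \cite{Hel}. As $\phi$ is even, $\phi(J_X^{1/2})=\phi(\ad X)|_{\mathfrak p}$. Finally $\phi$ is $1$-Lipschitz on $\mathbb R$, hence $1$-Lipschitz on symmetric matrices in the Frobenius norm.

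Suppose that $\|u\|\le1$. Along $t\mapsto\Exp_\theta(tu)$, $t\in[0,1]$, the field $\Exp^{-1}_{\cdot}z$ has covariant derivative of norm at most $(1+\kappa(r+1))\|u\|$. In a parallel frame, $\Hess Q_z$ therefore varies by at most $C(1+r)\|u\|$, and Taylor's formula gives the second claim. For $\|u\|>1$ it follows from $Q_z(\Exp_\theta u)\le(r+\|u\|)^2/2$.
\end{proof}

\begin{lemma}\label{lem:step}
Consider a step of \eqref{eq:ret} of size $\eta\le1$. For every $\F_k$-measurable point $z$,
\[
\E[Q_z(\theta_{k+1})|\F_k]\le Q_z(\theta_k)-\eta\ip{h(\theta_k)}{\Exp_{\theta_k}^{-1}z}+\eta\beta_k\,\rho(\theta_k,z)+K\eta^2,
\]
where one may take
\begin{enumerate}
\item[(a)] $\beta_k=b_\infty+K\eta$ in general;
\item[(b)] $\beta_k=b_\infty+\eta\sigma^2\ent/2+K\eta(\eta+b_\infty+\|h(\theta_k)\|)$ under A\ref{A2}.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $r=\rho(\theta_k,z)$ and $u=\eta Y_{k+1}$. By R\ref{R1} and the triangle inequality,
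\[
Q_z(\Ret_{\theta_k}u)-Q_z(\Exp_{\theta_k}u)\le(r+\|u\|)\mathscr L\|u\|^3+\mathscr L^2\|u\|^6/2 .
\]
This has conditional mean at most $K\eta^3(1+r)$. For (a), the remainder in the first-order expansion of $Q_z(\Exp_{\theta_k}u)$ is at most $(1+\kappa r+\kappa\|u\|)\|u\|^2/2$. For (b), use Lemma~\ref{lem:sym} and note that, since $\Hess Q_z\succeq0$,
\[
\E\big[\Hess Q_z(\theta_k)[Y_{k+1},Y_{k+1}]\,\big|\F_k\big]\le\sigma^2(d+\ent r)+(1+\kappa r)\|h(\theta_k)+b_k\|^2 .\qedhere
\]
\end{proof}

\subsection{The Moreau envelope}

For $\lambda>0$ let $f_\lambda(\theta)=\min_z\{f(z)+Q_z(\theta)/\lambda\}$, so that $0\le f_\lambda\le f$. The unique minimizer $z=\prox_\lambda\theta$ satisfies $\grad f(z)=\Exp_z^{-1}(\theta)/\lambda$. Define
\[
g_\lambda(\theta)=\|h(z)\|=\rho(\theta,z)/\lambda .
\]
The slope of $f$ is nondecreasing along the geodesic from $z$ to $\theta$, and $h$ is $L$-Lipschitz. Hence
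\begin{equation}\label{eq:prox}
\ip{h(\theta)}{\Exp_\theta^{-1}z}\ge\lambda g_\lambda(\theta)^2,\qquad\|h(\theta)\|\le(1+L\lambda)g_\lambda(\theta).
\end{equation}

\begin{lemma}\label{lem:env}
Make $N$ steps of size $\eta\le1$ from a possibly random point $\theta_0$. Let $I$ be independent and uniform on $\{0,\dots,N-1\}$. With $\beta_k$ as in Lemma~\ref{lem:step},
\[
\E[g_\lambda(\theta_I)^2]\le\frac{\E[f_\lambda(\theta_0)-f_\lambda(\theta_N)]}{\eta N}+\E[\beta_Ig_\lambda(\theta_I)]+\frac{K\eta}{\lambda}.
\]
\end{lemma}
\begin{proof}
Let $z=\prox_\lambda\theta_k$. Since $f_\lambda(\theta_{k+1})\le f(z)+Q_z(\theta_{k+1})/\lambda$, Lemma~\ref{lem:step} and \eqref{eq:prox} give
\[
\E[f_\lambda(\theta_{k+1})|\F_k]\le f_\lambda(\theta_k)-\eta g_\lambda(\theta_k)^2+\eta\beta_kg_\lambda(\theta_k)+K\eta^2/\lambda .
\]
Sum over $k<N$ and divide by $\eta N$.
\end{proof}

The short stages of \eqref{eq:steps} turn a bound on $g_\lambda$ for large $\lambda$ into a bound on $h$, with no loss in the constant. Set $\lambda_j=\eps_n^{(j-6)/5}$ for $j=0,\dots,7$.

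\begin{lemma}\label{lem:cool}
Run stages $1,\dots,7$ of \eqref{eq:steps} from a possibly random point $x$. The final point $\hat x$ satisfies
\[
\|h(\hat x)\|_2\le(1+o(1))\big(\|g_{\lambda_0}(x)\|_2+7b_\infty\big)+o(\eps_n).
\]
\end{lemma}
\begin{proof}
Consider stage $j$, index its iterates from $0$, and continue it for the analysis up to step $N=N_j$. Write $\eps=\eps_n$, $\eta=\eta^{(j)}$, $\lambda=\lambda_j$, $\beta=b_\infty+K\eta$ and $T=\eta N\ge\eps^{(j-9)/5}$. Put
\[
z=\prox_{\lambda_{j-1}}\theta_0,\qquad a=\|g_{\lambda_{j-1}}(\theta_0)\|_2,\qquad a'=\|g_\lambda(\theta_{I_j})\|_2,\qquad r_k=\|\rho(\theta_k,z)\|_2 .
\]
Then $\|h(z)\|_2=a$ and $r_0=\lambda_{j-1}a$. By convexity,
\[
-\ip{h(\theta)}{\Exp_\theta^{-1}z}\le f(z)-f(\theta)\le\|h(z)\|\,\rho(\theta,z)\qquad\text{for all }\theta .
\]
Lemma~\ref{lem:step}(a) therefore gives $r_{k+1}^2\le r_k^2+2\eta(a+\beta)r_k+2K\eta^2$. By induction,
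\[
r_k\le k\eta(a+\beta)+(r_0^2+2Kk\eta^2)^{1/2}.
\]
The same convexity bound gives $f_\lambda(\theta_N)\ge f(z)-\|h(z)\|\rho(\theta_N,z)-\lambda\|h(z)\|^2/2$. Also $f_\lambda(\theta_0)\le f(z)+Q_z(\theta_0)/\lambda$. Substituting in Lemma~\ref{lem:env} and using the Cauchy--Schwarz inequality,
\[
a'^2\le a^2+\beta(a+a')+\frac{r_0^2}{2\lambda T}+\frac{ar_0}{T}+\frac{\lambda a^2}{2T}+a\sqrt{\frac{2K}{N}}+\frac{K\eta}{\lambda}.
\]
The last five terms are at most $a^2\eps^{1/5}$, $a^2\eps^{2/5}$, $a^2\eps^{3/5}$, $Ka\eps^{7/5}$ and $K\eps^{11/5}$, respectively. So $a'^2\le y^2+\beta(y+a')$ with $y=a+K\eps^{1/10}(a+\eps)$. It follows that
\[
a'\le y+\beta=(1+o(1))a+b_\infty+o(\eps).
\]
Apply this for $j=1,\dots,7$, and conclude by \eqref{eq:prox}, since $L\lambda_7=o(1)$.
\end{proof}

\section{Proofs of Section \ref{sec:geo}}

In this appendix G\ref{G1} and A\ref{A3} hold, and all parameters are fixed.

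\subsection{Proof of the upper bound in Theorem \ref{th:minimax} under A\ref{A3}}\label{app:neg}

Fix $\gamma\in(0,1)$, and put $\eps=(1+\gamma)\eps_n$ and $R=D/\eps$. Negative curvature enters through the next lemma. It says that a small slope in the direction of one nearly stationary point forces $g_{\lambda_0}$ to be small.

\begin{lemma}\label{lem:thin}
For $n$ large, if $\|h(z)\|\le(1+\gamma/2)\eps$ and $\ip{h(x)}{u_z(x)}<\eps$, then $g_{\lambda_0}(x)\le(1+\gamma)\eps$.
\end{lemma}
\begin{proof}
Let $y=\prox_{\lambda_0}x$ and suppose that $g=g_{\lambda_0}(x)>(1+\gamma)\eps$. Then $y\ne z$, and $\ell=\rho(x,y)=\lambda_0g\ge\eps_n^{-1/5}$. Let $\alpha_x,\alpha_y$ be the angles of the triangle $xyz$ at $x$ and $y$.

The slope of $f$ along the geodesic from $y$ to $z$ starts at $g\cos\alpha_y$ and ends at a value at most $\|h(z)\|$. By convexity, $\cos\alpha_y\le(1+\gamma/2)/(1+\gamma)$. So $\alpha_y$ is bounded away from $0$, and comparison with the Euclidean plane gives $\rho(x,z)>1$ for large $n$.

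In the plane of curvature $-\kappa_0^2$, consider a triangle with semiperimeter $p$ and angles $\bar\alpha_x,\bar\alpha_y$ adjacent to a side of length $\ell$. The half-angle formula gives
\[
\tan(\bar\alpha_x/2)=\frac{\sinh\kappa_0(p-\ell)}{\sinh\kappa_0p}\cot(\bar\alpha_y/2)\le e^{-\kappa_0\ell}\cot(\bar\alpha_y/2).
\]
Angles in $\Theta$ are at most their comparison angles, so $\alpha_x=O(e^{-\kappa_0\ell})=o(\eps)$. By \eqref{eq:prox}, $\ip{h(x)}{u_z(x)}\ge g-h_\infty\alpha_x>\eps$, a contradiction.
\end{proof}

\paragraph{The procedure}
Let $\mathsf Z$ be a maximal $\eps^2$-separated subset of $\ball(\theta_0,R)$. Small balls have at least their Euclidean volume, so $\log|\mathsf Z|\le\ent R+o(R)$. Let $w_0$ be the uniform law on $\mathsf Z$, and put $\alpha=\eps/\sigma^2$ and $N=n-\lceil n^{19/20}\rceil$.

For $k<N$, let $x_k$ be the minimizer of $\sum_zw_k(z)F_z$ closest to $\theta_0$. Query $x_k$ and set
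\[
w_{k+1}(z)=w_k(z)\big(1+\alpha\ip{\tilde Y_{k+1}}{u_z(x_k)}\big),\qquad\tilde Y_{k+1}=Y_{k+1}\mathbf 1\{\|Y_{k+1}\|\le\log n\}.
\]
We have $\sum_zw_k(z)u_z(x_k)=0$, and $\alpha\log n\le1/2$ for large $n$. So every $w_k$ is a probability vector.

Next repeat the following trial $\lceil\log^2n\rceil$ times independently. Pick one of $x_0,\dots,x_{N-1}$ uniformly, run stages $1,\dots,7$ of \eqref{eq:steps} from it, and average $\lceil\eps^{-5/2}\rceil$ new observations at the final point. Return the final point whose average has the smallest norm. The trials use $O(n^{14/15}\log^2n)$ observations, so the total is at most $n$ for large $n$.

\paragraph{Analysis}
A minimizer of $f+\eps\rho(\theta_0,\cdot)$ lies in $\ball(\theta_0,R)$ and has $\|h\|\le\eps$. Hence some $z\in\mathsf Z$ has $\|h(z)\|\le\eps+L\eps^2\le(1+\gamma/2)\eps$. Fix this $z$ and put
\[
a_k=\ip{h(x_k)}{u_z(x_k)},\qquad\ell_k=\log\big(w_{k+1}(z)/w_k(z)\big).
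\]
By convexity, $a_k\ge-\|h(z)\|\ge-2\eps$. Use $\log(1+t)\ge t-t^2/2-|t|^3$ for $|t|\le1/2$, and note that the truncation changes the mean of $Y_{k+1}$ by $O(1/n)$. This gives
\[
\E[\ell_k|\F_k]\ge\alpha a_k-\alpha^2(a_k^2+\sigma^2)/2-O(\alpha^3).
\]
The function $a\mapsto\alpha a-\alpha^2a^2/2$ is increasing on $[-h_\infty,h_\infty]$. So the right-hand side is at least $(1-o(1))\eps^2/(2\sigma^2)$ if $a_k\ge\eps$, and is always at least $-(5+o(1))\eps^2/(2\sigma^2)$.

Let $\nu$ be the fraction of indices $k<N$ with $a_k<\eps$. We have $\sum_k\ell_k\le\log|\mathsf Z|$ because $w_N(z)\le1$. Since $|\ell_k|\le2\alpha\log n$, Azuma's inequality gives $\sum_k(\E[\ell_k|\F_k]-\ell_k)\le R^{2/3}$ with probability $1-O(1/n)$. On that event, \eqref{eq:cap} yields
\[
(1+\gamma)^3(1-6\nu)\le1+o(1).
\]
Thus $\nu$ is at least a positive constant depending only on $\gamma$.

Consider a trial started at a point $x_k$ with $a_k<\eps$. By Lemmas~\ref{lem:thin} and \ref{lem:cool}, its final point has $\|h\|_2\le(1+\gamma+o(1))\eps$. By Markov's inequality, it has $\|h\|\le(1+2\gamma)\eps$ with probability bounded away from zero. So with probability $1-O(1/n)$ some trial ends at such a point. With probability $1-O(1/n)$, all the Gaussian averages are also within $\gamma\eps$ of their means. Therefore
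\[
\E\|h(\hat\theta)\|^2\le(1+4\gamma)^2\eps^2+O(1/n).
\]
Letting $\gamma\downarrow0$ proves $\limsup\mathcal R_n/\eps_n^2\le1$. \qed

\subsection{Proof of Theorem \ref{th:rigid}}\label{app:rigid}

Let $\mathsf G$ be the deck group of the covering. We use three published facts.
\begin{enumerate}
\item[(F1)] For a unit vector $v\in\T_x\Theta$, the Hessian at $x$ of the distance to $\Exp_x(rv)$ converges as $r\to\infty$, uniformly in $v$, to the Hessian of the Busemann function of $v$ \cite{HI}. The trace $B(v)$ of the limit is continuous, $\mathsf G$-invariant and at least $(d-1)\kappa_0$.
\item[(F2)] If $B$ is constant, then $\Theta$ is a symmetric space. This combines \cite{FL,BFL,BCG}; see \cite[Theorem 1]{Zim}.
\item[(F3)] Every $\mathsf G$-orbit in the ideal boundary $\partial\Theta$ is dense \cite[Chapter III]{Bal}.
\end{enumerate}
By (F2), $B_-=\min B$ and $B_+=\max B$ satisfy $0<B_-<B_+$.

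Fix $z\in\Theta$ once and for all, and write $F=F_z$ and $u=u_z$ as in \eqref{eq:huber}. By (F1) and compactness of the quotient, $\nabla u$ is bounded and uniformly continuous, and $\Delta F-B(u)\to0$ at infinity. Continuity of tensors refers to parallel transport along geodesics.

The next lemma is the only place where $B_-<B_+$ is used.

\begin{lemma}\label{lem:cert}
There are $c_0>0$, $r_0\ge1$, a smooth function $\psi$ and vector fields $(W_s)_{s>0}$ with the following properties. The function $\psi$ and its first three derivatives are bounded. The fields $W_s/(1+s)$ and their covariant derivatives are bounded and uniformly continuous, uniformly in $s$. Outside $\ball(z,r_0)$,
\begin{equation}\label{eq:G}
G_s:=\Delta\psi+2s\ip{\grad\psi-W_s}{u}-2\dv W_s\ \ge\ c_0(1+s^2).
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega=(B_+-B_-)/4$, $s_-=B_-/2$ and $s_+=4B_+$. We enlarge $r_0$ finitely many times. To begin with, assume $3B_-/4\le\Delta F\le2B_+$ outside $\ball(z,r_0)$.

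\emph{Step 1: $\Delta F$ comes close to both $B_-$ and $B_+$ near every distant point.}
Fix a sign, and let $\mathsf O=\{v:|B(v)-B_\pm|<\omega/2\}$. We claim that for some $r_1$, every $x$ with $\rho(x,z)\ge2r_1$ is within distance $r_1$ of a point $y$ with $u(y)\in\mathsf O$. Otherwise take counterexamples $x_j$ for $r_1=j$, and $g_j\in\mathsf G$ with $g_jx_j$ bounded. Along a subsequence, $g_jz\to\xi\in\partial\Theta$. As $\mathsf O$ is open and invariant, no unit vector pointing to $\xi$ lies in $\mathsf O$. But the endpoints of the vectors of $\mathsf O$ form a non-empty open invariant subset of $\partial\Theta$, which is all of $\partial\Theta$ by (F3). This proves the claim.

By uniform continuity there is then $r_2>0$ such that every $x\notin\ball(z,r_0)$ is within distance $r_1$ of a point $y$ with
\begin{equation}\label{eq:net}
|\Delta F-B_\pm|\le\omega\quad\text{on }\ball(y,r_2).
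\end{equation}

\emph{Step 2: a barrier.}
Let $\mathsf P_\pm$ be a maximal $1$-separated set of points satisfying \eqref{eq:net}. For an integer $A\ge4$ define
\[
\chi_\pm=\sum_{y\in\mathsf P_\pm}t_y^A,\qquad t_y=\big((r_1+2)^2-\rho^2(\cdot,y)\big)_+ .
\]
The number of non-zero terms at any point is bounded, so $\chi_\pm$ has three bounded derivatives. Write $\mathcal L_s\chi=\Delta\chi+s\ip{\grad\chi}{u}$. For $s\le s_+$, outside $\ball(y,r_2)$ we have
\[
\mathcal L_s(t_y^A)\ge At_y^{A-2}\{4(A-1)r_2^2-C_1\},
\]
where $C_1$ does not depend on $A$. Choose $A$ so that the bracket is at least $1$. Every point outside $\ball(z,r_0)$ has $t_y\ge1$ for some $y\in\mathsf P_\pm$. So at such a point $\mathcal L_s\chi_\pm\ge1$, unless the point lies in one of the balls $\ball(y,r_2)$. Everywhere, $\mathcal L_s\chi_\pm\ge-C_2$ for some $C_2>0$. Put $\mu=s_-\omega^2/(2C_2+2)$.

\emph{Step 3: the function $\psi$.}
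Average $B(u)$, extended by $B_-$ on $\ball(z,1)$, against a normalized smooth radial kernel of small radius. The resulting function $\psi$ takes values in $[B_-,B_+]$ and has bounded derivatives of each order, since the quotient is compact. For a small radius and large $r_0$, it satisfies $s_+(\psi-\Delta F)^2\le\mu$ outside $\ball(z,r_0)$.

\emph{Step 4: the fields $W_s$.}
For a number $c_s$ and a function $\chi_s$, set
\[
2W_s=\grad\psi+(s\psi-c_s)u-\grad\chi_s .
\]
Outside $\ball(z,1)$ we have $\|u\|=1$ and $\dv u=-\Delta F$. The derivatives of $\psi$ then cancel in \eqref{eq:G}, leaving
\[
G_s=(s\psi-c_s)(\Delta F-s)+\mathcal L_s\chi_s .
\]
For $s<s_-$, take $c_s=-1$ and $\chi_s=0$. Then $G_s\ge B_-/4$.

For $s>s_+$, take $c_s=s(B_++1)$ and $\chi_s=0$. Then $G_s\ge s^2/2$.

For $s\in[s_-,s_+]$, choose the sign with $|B_\pm-s|\ge2\omega$, and take $c_s=s^2$ and $\chi_s=\mu\chi_\pm$. Then
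\[
G_s\ge\tfrac s2\{(\Delta F-s)^2-(\psi-\Delta F)^2\}+\mu\mathcal L_s\chi_\pm\ge\tfrac{s_-}2(\Delta F-s)^2-\tfrac\mu2+\mu\mathcal L_s\chi_\pm .
\]
Off the balls $\ball(y,r_2)$, this is at least $\mu/2$ by Step 2. On those balls $|\Delta F-s|\ge\omega$, so it is at least $\mu/2$ by the choice of $\mu$.

In all cases $|c_s|=O(1+s)$, which gives the regularity of $W_s/(1+s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
Let $q\in(1,2)$ and $\gamma\in(0,1)$ be constants to be chosen. Take $\eps=q\eps_n$, $R=D/\eps$ and $f=\eps F$, and draw $\theta_0$ uniformly from $\ball(z,R)$. Let $S$ be the first time at which the iterates enter $\ball(z,\gamma R)$. We show that $\PP(S\le n)\to0$ uniformly over deterministic stepsizes. Random stepsizes are then handled by conditioning. Steps of size zero can be deleted, which only shortens the run, so assume that all $\eta_k>0$. Constants below do not depend on $n$, $q$, $\gamma$ or the stepsizes.

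\emph{Step 1: a functional with positive drift.}
Put
\[
\tau_k=\sigma^2\eta_k^2/2,\qquad s_k=\eps/(\sigma^2\eta_k),\qquad\xi_k=\eta_kY_k,\qquad\bar\xi_k=\Exp_{\theta_k}^{-1}\theta_{k-1}.
\]
Note that $s_k^2\tau_k=\eps^2/(2\sigma^2)$. For constants $\bar\eta$ and $K_1$ fixed below, define a vector field $V_k$ and a weight $w_k$ by
\[
(V_k,w_k)=\begin{cases}\big(W_{s_k},\,(1+s_k^2)\tau_k\big)&\text{if }\eta_k\le\bar\eta,\\ \big(K_1u/\eta_k,\,1\big)&\text{if }\eta_k>\bar\eta,\end{cases}
\]
and let $\zeta_k=\ip{V_k(\theta_k)}{\bar\xi_k}+\psi(\theta_k)-\psi(\theta_{k-1})$. For large $n$, the definitions give
\begin{equation}\label{eq:w}
w_k\ge\eps^2/(2\sigma^2),\qquad\tau_k\sup\|V_k\|^2\le Kw_k,\qquad\E[\zeta_k^2|\F_{k-1}]\le Kw_k .
\end{equation}
We claim that for some $c_1>0$ and all large $n$,
\begin{equation}\label{eq:drift}
\E[\zeta_k|\F_{k-1}]\ge c_1w_k\qquad\text{whenever }\theta_{k-1}\notin\ball(z,r_0).
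\end{equation}

Suppose first that $\eta_k\le\bar\eta$. The vector $-\bar\xi_k$ is the velocity of $t\mapsto\Exp_{\theta_{k-1}}(t\xi_k)$ at $t=1$. Expanding along this geodesic, with all tensors evaluated at $\theta_{k-1}$,
\[
\zeta_k=\ip{\grad\psi-V_k}{\xi_k}+\tfrac12\Hess\psi[\xi_k,\xi_k]-\ip{\nabla_{\xi_k}V_k}{\xi_k}+\mathrm{err}_k .
\]
Here $|\mathrm{err}_k|\le(1+s_k)\|\xi_k\|^2\varpi(\|\xi_k\|)$ for a bounded function $\varpi$ which tends to $0$ at $0$. Conditionally, $\xi_k$ is Gaussian with mean $2s_k\tau_ku$ and second moment $2\tau_k(\mathrm{Id}+\eps^2\sigma^{-2}u\otimes u)$. Hence
\[
\E[\zeta_k|\F_{k-1}]=\tau_k\{G_{s_k}(\theta_{k-1})+(1+s_k)\,o(1)\},
\]
where $o(1)$ tends to zero uniformly as $\bar\eta,\eps\to0$. For small $\bar\eta$, \eqref{eq:drift} follows from \eqref{eq:G}.

Now suppose that $\eta_k>\bar\eta$. The quantity $\ip{u(\theta_k)}{\bar\xi_k}/\eta_k$ is the derivative of the convex function $t\mapsto F(\Exp_{\theta_{k-1}}tY_k)$ at $t=\eta_k$. It is therefore at least the derivative at $t=\bar\eta$. By the same expansion, the latter has conditional mean $-\eps+\bar\eta\sigma^2(\Delta F(\theta_{k-1})+o(1))$. This is at least $\bar\eta\sigma^2B_-/2$ for small $\bar\eta$ and large $n$. Fix $\bar\eta$. As $\psi$ is bounded, a large $K_1$ gives \eqref{eq:drift} in this case too.

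\emph{Step 2: time reversal.}
Let $\PP^0$ be the law of the scheme when $h=0$. The log-likelihood ratio of the first $m$ steps with respect to $\PP^0$ is
\[
\Lambda_m=\sigma^{-2}\sum_{k\le m}\big\{\ip{h(\theta_{k-1})}{Y_k}-\|h(\theta_{k-1})\|^2/2\big\}.
\]
For $\delta>0$ define also
\[
\bar\Lambda_m=\sum_{k\le m}\big\{\delta\ip{V_k(\theta_k)}{\bar\xi_k}-\delta^2\tau_k\|V_k(\theta_k)\|^2\big\}.
\]
The map $(\theta_{k-1},\xi_k)\mapsto(\theta_k,\bar\xi_k)$ is the time-one geodesic flow followed by a change of sign. It preserves norms and the Liouville measure on $\T\Theta$. So the transition densities $p_k(x,y)$ of $\PP^0$ with respect to volume are symmetric. The Gaussian Laplace transform then gives, for every $y$,
\[
\int p_k(x,y)\exp\big\{\delta\ip{V_k(y)}{\Exp_y^{-1}x}-\delta^2\tau_k\|V_k(y)\|^2\big\}\vol(dx)=1 .
\]
Integrating over $\theta_0,\theta_1,\dots,\theta_{m-1}$ in this order, we obtain
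\begin{equation}\label{eq:rev}
\int\E_{\theta_0}\big[e^{\bar\Lambda_m-\Lambda_m}\mathbf 1\{\theta_m\in\ball(z,\gamma R)\}\big]\vol(d\theta_0)=\vol\ball(z,\gamma R).
\end{equation}

\emph{Step 3: conclusion.}
Take $n$ so large that $\gamma R\ge r_0$. Up to time $S$, the increments of $\Lambda$ have conditional mean $\eps^2/(2\sigma^2)$ and conditional variance $\eps^2/\sigma^2$. The terms involving $\psi$ telescope in $\sum_k\zeta_k$. Choose $\delta=c_1/(2K)$, with $K$ from \eqref{eq:w}. Then \eqref{eq:w} and \eqref{eq:drift} give constants $c_2\in(0,1)$ and $K'$ such that
\[
\Lambda_m-\bar\Lambda_m\le\frac{m\eps^2}{2\sigma^2}-2c_2\sum_{k\le m}w_k+M_m+K'\qquad(m\le S\wedge n).
\]
Here $M$ is a martingale, stopped at $S$, with $M_0=0$ and $\langle M\rangle_m\le K'\sum_{k\le m}w_k$.

The Dubins--Savage inequality \cite{DS} states that $\PP(\exists m:M_m\ge a+b\langle M\rangle_m)\le(1+ab)^{-1}$ for $a,b>0$. Take $a=\sqrt R$ and $b=c_2/K'$. Outside an event of probability $O(R^{-1/2})$, \eqref{eq:w} and \eqref{eq:cap} give
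\[
\Lambda_m-\bar\Lambda_m\le(1-c_2)q^3\ent R+\sqrt R+K'\qquad(m\le S\wedge n).
\]
Apply this with $m=S$, and sum \eqref{eq:rev} over $m=0,\dots,n$. We get
\[
\PP(S\le n)\le(n+1)\,e^{(1-c_2)q^3\ent R+\sqrt R+K'}\,\frac{\vol\ball(z,\gamma R)}{\vol\ball(z,R)}+O(R^{-1/2}).
\]
Choose $q>1$ and $\gamma>0$ with $(1-c_2)q^3+\gamma<1$. The volume ratio is $e^{-(1-\gamma)\ent R+o(R)}$ and $R$ is a constant times $n^{1/3}$, so the right-hand side tends to zero.

Hence for some $\theta_0\in\ball(z,R)$, all iterates stay outside $\ball(z,\gamma R)$ with probability $1-o(1)$. On this event, $\|h\|=q\eps_n$ at every point within distance $\gamma R-1$ of an iterate.
\end{proof}

\section{Proofs of Section \ref{sec:ret}}

\subsection{Proof of Theorem \ref{th:ret}}\label{app:ret}

We use the conventions of Appendix~\ref{app:tech}. Write $\eps=\eps_n$ and $\eta=\eta^{(0)}$, and let $x=\theta_{I_0}$ be the point reached after stage $0$. Since $N_0=(1-o(1))n$,
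\[
\frac{D}{\eta N_0}=(1+o(1))\frac{\eps^2}{2},\qquad\frac{\eta\sigma^2\ent}{2}=\frac\eps2,\qquad\frac{K\eta}{\lambda_0}=o(\eps^2).
\]
First apply Lemma~\ref{lem:env} with $\lambda=1$ and choice (a). This gives $\|g_1(x)\|_2\le b_\infty+K\sqrt\eps$. By \eqref{eq:prox}, $\|h(x)\|_2\le K(b_\infty+\sqrt\eps)$. Under A\ref{A2}, choice (b) therefore satisfies
\[
\|\beta_{I_0}\|_2\le(1+o(1))(\eps/2+b_\infty).
\]
Now apply Lemma~\ref{lem:env} with $\lambda=\lambda_0$ and choice (b). For $a=\|g_{\lambda_0}(x)\|_2$ we obtain
\[
a^2\le(1+o(1))\{\eps^2/2+(\eps/2+b_\infty)a\}.
\]
Hence $a\le(1+o(1))(\eps+b_\infty)$, and Lemma~\ref{lem:cool} gives the stated bound.

Under A\ref{A1} alone, use choice (a) with $\lambda=\lambda_0$. For fixed constants this gives $a=O(\eps+b_\infty)$, and Lemma~\ref{lem:cool} applies again. \qed

\subsection{Proof of Theorem \ref{th:markov}}\label{app:markov}

We check that the vectors $Y'$ satisfy MD\ref{MD1} for the function $\sqrt m\,f$. Here $C$ depends only on $C_P$ and $\varrho$. Consider a block run at $\theta$, index its states from $0$, and fix a unit vector $u\in\T_\theta\Theta$. Let $\phi=\ip{H_\theta-h(\theta)}{u}$ and
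\[
Z=\ip{Y'-\sqrt m\,h(\theta)}{u}=m^{-1/2}\sum_{i=t+1}^{t+m}\phi(X_i).
\]
The function $P_\theta\phi$ is bounded and centered under $\pi_\theta$, so $|P_\theta^k\phi|\le C\varrho^k$ for $k\ge1$. The stationary autocovariances of $\phi$ therefore decay geometrically. If $X_t$ has law $\pi_\theta$, it follows that $\E Z=0$ and $\E Z^2\le\sigma^2+C/m$.

As functions of $X_t$, the first two conditional moments of $Z$ are bounded by $Cm$. Given the past at the start of the block, the law of $X_t$ is within $C_P\varrho^t$ of $\pi_\theta$ in total variation. So, given that past,
\[
|\E Z|\le Cm\varrho^t=O(1/n),\qquad\E Z^2\le\sigma^2+C/m+Cm\varrho^t\le\sigma'^2
\]
for large $n$. By Minkowski's inequality, the conditional sixth moment of $\|Y'\|$ is at most $Cm^3$.

All the new parameters are bounded by powers of $\log n$, so Theorem~\ref{th:ret} applies. It gives
\[
\sqrt m\,\|h(\hat\theta)\|_2\le(1+o(1))\Big(\frac{2\sigma'^2\ent D'}{n'}\Big)^{1/3}+O(1/n)=(1+o(1))\sqrt m\,\eps_n .
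\]
Dividing by $\sqrt m$ completes the proof. \qed

\end{document}
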